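# The Minimal Width of Universal Neural Kernel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Kernel Network (NKN) builds a kernel from a few primitive kernels by alternating nonnegative sums with products. Sun et al. (2018) showed that width $6d+6$ and $3d$ primitives make it universal for stationary kernels on $\mathbb R^d$. We prove that the minimal width is exactly $2d+4$ and the minimal number of primitives is exactly $d+1$. For real kernels, read off as the real part of the output, the values are $2d+2$ and $d$. Below these thresholds, networks with a bounded number of standard primitives reach only a nowhere dense set of kernels, whatever their depth, even with polynomial or exponential activations. We also characterize the kernels that can be approximated uniformly on all of $\mathbb R^d$ from Fourier and RBF primitives, and find the exact width for that problem.

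## 1. Introduction

Sums and products of simple kernels are a standard way to design Gaussian process priors (Duvenaud et al., 2013). The NKN of Sun et al. (2018) arranges these operations in layers, so that the structure of the kernel can be trained by gradient descent. Their main theorem says that the architecture is universal for stationary kernels at width $6d+6$. We know of no later improvement of this bound, and of no lower bound.

It is not evident that the width must grow with $d$. An ordinary narrow network fails because its first layer discards directions of the input. In an NKN, each primitive sees the whole input, and its frequency or lengthscale can be tuned to the target. Moreover, a deep network can amplify arbitrarily small perturbations of its units.

In this paper, we determine the minimal width. For the upper bound, we thread the frequencies of the target along a lattice walk and evaluate the resulting polynomial by Horner's rule. For the lower bound, we choose a target whose frequencies have almost no additive structure. We examine the first layer in which the spectrum of some unit spreads out, and show that this unit can account for very little of the target. The remaining units are then too few to reach frequencies in every direction.

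For complex kernels, our construction uses no biases and no activations. The lower bound allows biases, activations and products of several units. We further show that polynomial depth suffices at the minimal width for kernels with a finite second spectral moment. Finally, we settle uniform approximation on the whole space, where the earlier theorem needs a correction.

## 2. Background

### 2.1 Bochner's Theorem

Throughout, a *kernel* is a continuous positive definite function of the lag $\tau\in\mathbb R^d$. We write
$$e_w(\tau)=\exp(iw^\top\tau),\qquad g_s(\tau)=\exp(-s\|\tau\|^2).$$
We call $e_w$ a *Fourier kernel*. An *RBF kernel* is $\exp(-\tau^\top\Sigma\tau)$ with $\Sigma$ positive definite. A kernel is *decaying* if it tends to zero at infinity.

By Bochner's theorem, the kernels are the functions $\hat\mu=\int e_w\,\mu(dw)$, where the *spectral measure* $\mu$ is finite and nonnegative. Its total mass is denoted $\|\mu\|$. Products of kernels correspond to convolutions of measures. By Lévy's theorem, weak convergence $\mu_j\to\mu$ is equivalent to pointwise convergence $\hat\mu_j\to\hat\mu$, and also to uniform convergence on compact sets.

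Let $\mathcal K_{\mathbb C}$ and $\mathcal K_{\mathbb R}$ be the spaces of all kernels and of real kernels, with the topology of uniform convergence on compact sets. A family is *universal* if it is dense.

### 2.2 Standard Primitive Kernels

The *law* of a nonzero kernel $\hat\mu$ is the probability measure $\mu/\|\mu\|$. The zero kernel is assigned the law $\delta_0$. A law is *infinitely divisible* if it is an $n$-fold convolution power for every $n$.

We call a kernel *standard* if its law is infinitely divisible, or if it is the real part of such a kernel. This covers Fourier, Gaussian, rational quadratic, one-dimensional periodic and cosine kernels, and single spectral mixture components, with arbitrary hyperparameters.

## 3. Narrow Neural Kernel Networks

### 3.1 Architecture

A network consists of an input layer of primitive kernels, a sequence of modules, and a final Linear unit. Each module is a Linear layer followed by a Product layer. The primitives may depend on the target and on the accuracy.

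**Basic networks.** A Linear unit is a nonnegative combination of the units of the previous layer, plus a nonnegative bias. A Product layer multiplies $2m$ Linear units in fixed disjoint pairs, giving $m$ units. The *width* is the size of the largest Linear layer. A network is *bias-free* if all its biases vanish.

**Extended networks.** In an extended network of order $D\ge2$, Linear layers may have any size, and a Product unit may multiply any $D$ or fewer Linear units. Every Linear or Product unit may also apply an activation, which is either $\exp$ or a polynomial of degree at most $D$ with nonnegative coefficients.

A basic network of width less than $2m+2$ is thus an extended network with at most $m$ units in every Product layer.

### 3.2 Universality

Our first theorem gives the constructions (proof in Appendix A).

**Theorem 1.** *Let $d\ge1$.*

- *Bias-free basic NKNs of width $2d+4$ with $d+1$ Fourier primitives are universal for $\mathcal K_{\mathbb C}$.*
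- *The real parts of basic NKNs of width $2d+2$ with $d$ Fourier primitives are universal for $\mathcal K_{\mathbb R}$.*
- *For a decaying target, both approximations can be made uniform on $\mathbb R^d$, at the same widths, by adding one primitive $g_s$.*

A single Linear unit over unboundedly many Fourier kernels is already universal. A lower bound on width must therefore limit the number of primitives. The next theorem shows that any finite limit will do (proof in Appendices B and C).

**Theorem 2.** *Fix $B$ and $D$. Consider extended NKNs of order $D$ and arbitrary depth, with at most $B$ standard primitives.*

- *Take the networks with at most $d+1$ units in every Product layer, or with at most $d$ non-real primitives. Their outputs form a nowhere dense subset of $\mathcal K_{\mathbb C}$.*
- *Take the networks with at most $d$ units in every Product layer, or with at most $d-1$ non-real primitives. The real parts of their outputs form a nowhere dense subset of $\mathcal K_{\mathbb R}$.*

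The two theorems give exact values:

| Targets | Width, Sun et al. | Minimal width | Primitives, Sun et al. | Minimal number of standard primitives |
|---|---|---|---|---|
| Complex | $6d+6$ | $2d+4$ | $3d$ | $d+1$ |
| Real | $4d+6$ | $2d+2$ | $2d$ | $d$ |

If biases are forbidden, the minimal width is $2d+4$ in both rows (Appendix C).

Decaying kernels are dense, since $kg_s\to k$ as $s\to0$. Hence the widths and the numbers of Fourier primitives are also optimal in the last part of Theorem 1. The RBF primitive cannot be dropped there, since the output would be almost periodic. Theorem 2 also shows that a bounded number of real standard primitives is never universal.

The following example makes the threshold quantitative (proof in Appendix C).

**Definition 1.** Points $x_1,\dots,x_n\in\mathbb R^d$ are *generic* if they satisfy no nontrivial integer relation $\sum_l n_lx_l=0$ with $\sum_l|n_l|\le4$, and no hyperplane through the origin contains $d$ of them.

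These conditions hold outside a proper algebraic set. They therefore hold for almost all tuples, and for some rational ones.

**Example 1.** *Let $k_n(\tau)=\sum_{l=1}^n\cos(x_l^\top\tau)$ with generic frequencies. If $k_n$ lies in the closure of either set in Theorem 2, then*
$$n\le d-1+C,\qquad C:=4(D+1)^{D^2+1}(d+1)(B+d+2).\tag{1}$$

For fixed $d$ and $D$, a network below the threshold thus needs $\Omega(n)$ primitives, as many as a plain mixture up to a constant factor. With one more Product unit per layer, $d+1$ primitives suffice for every $n$.

### 3.3 Uniform Approximation on the Whole Space

Theorem 4 of Sun et al. (2018) is stated with a uniform error on $\mathbb R^d$, although its proof concludes with pointwise density. The uniform statement is false. A sum of $2d+1$ Fourier kernels with rationally independent frequencies has uniform distance at least $1$ from every network built on Gaussians and $2d$ Fourier kernels (Appendix D).

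The correct statement involves the rational rank of the spectral atoms. Let $V\subset\mathbb R^d$ be a vector space over $\mathbb Q$ of finite dimension $r$, whose real span is $\mathbb R^d$. Let $\mathcal K_V$ consist of the kernels
$$k=\sum_{w\in V}a_we_w+k_0,\qquad a_w\ge0,\quad\sum_w a_w<\infty,$$
where $k_0$ is a decaying kernel. The next theorem is proved in Appendix D.

**Theorem 3.** *Consider NKNs with Fourier and RBF primitives, and uniform convergence on $\mathbb R^d$.*

- *A kernel is a limit of networks with a bounded number of primitives if and only if it belongs to some $\mathcal K_V$.*
- *Every $k\in\mathcal K_V$ is a limit of basic networks of width $2r+4$, with $r+1$ Fourier primitives and one RBF primitive.*
- *For all $B$ and $D$, some $k\in\mathcal K_V$ is not a limit of extended networks of order $D$ with at most $B$ primitives and at most $r+1$ units in every Product layer.*

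### 3.4 Depth

Minimal width does not force a depth that is exponential in the dimension (proof in Appendix E).

**Theorem 4.** *Let $k=\hat\mu$ with $k(0)=1$ and $\sigma^2=\int\|w\|^2\mu(dw)<\infty$. For $0<\epsilon\le R\sigma$, some basic NKN of width $2d+4$, with $d+1$ Fourier primitives and $O\big(d^{3/2}(R\sigma/\epsilon)^3\big)$ modules, is within $\epsilon$ of $k$ on $\{\|\tau\|\le R\}$. The implied constant is absolute.*

## 4. Related Work

Spectral mixture kernels (Wilson & Adams, 2013) and their generalizations (Kom Samo & Roberts, 2015; Shen et al., 2019) are pointwise dense when the number of components is unlimited. Sun et al. (2018) generate the components as powers of a few primitives, and carry those primitives through the network next to a running sum. Our constructions keep these two ideas. The savings come from using fewer generators and from never storing a separate monomial. Theorem 4 combines the construction with random Fourier features (Rahimi & Recht, 2007).

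Exact minimal widths are known for several classes of ordinary networks (Hanin & Sellke, 2017; Park et al., 2021); see Chu & Weinkove (2026) for recent lower bounds. These results concern geometric and topological obstructions for maps between Euclidean spaces. The obstruction here comes from the positivity of spectral measures.

An NKN is a monotone arithmetic circuit. Lower bounds for such circuits from sets with little additive structure go back to Schnorr (1976); see also Gashkov & Sergeev (2012). Arvind et al. (2009) prove size bounds at bounded width by locating a first critical layer and eliminating one register, and our proof has a similar outline. Their circuits can reread the inputs at every layer, so width two is already universal. An NKN reads its primitives once. Our argument must also handle weak limits of networks with moving primitives and unbounded depth. For this we use shift compactness (Parthasarathy, 1967) and the classical truncation proof of the weak law of large numbers.

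## 5. Conclusion

The minimal width of a universal NKN is $2d+4$, or $2d+2$ for real kernels, and it is attained with the fewest possible standard primitives. Below this width, neither depth nor the activations considered here restore universality. For uniform approximation on $\mathbb R^d$, the rational dimension $r$ of the frequency space takes the place of $d$. We do not know the optimal depth at the minimal width.

## A. Proof for the Upper Bounds

This section proves Theorem 1. We begin with Horner's rule.

**Lemma 5.** *Let $H=\sum_{t=0}^Tc_t\,z_{i_1}\cdots z_{i_t}$, where $c_t\ge0$ and $i_t\in\{1,\dots,m\}$.*

- *From a layer holding $z_1,\dots,z_m$, one can compute $H$ with $T$ basic modules of width $2m+2$ and a final Linear unit.*
- *From a layer holding $y,yz_1,\dots,yz_m$, one can likewise compute $y^{2^T}H$ at width $2m+4$ without biases.*

*Proof.* Start with $A=0$. For $t=T,\dots,1$, use one module to perform
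$$z_i\leftarrow z_i\cdot1\quad(1\le i\le m),\qquad A\leftarrow(A+c_t)\cdot z_{i_t}.$$
At the end, $A+c_0=H$.

For the second part, store $(Y,Yz_1,\dots,Yz_m,YA)$, starting from $Y=y$. Replace this state by
$$\big(Y\cdot Y,\ Y\cdot Yz_1,\ \dots,\ Y\cdot Yz_m,\ (YA+c_tY)\cdot Yz_{i_t}\big).$$
This updates $A$ as before and squares $Y$. The output is $YA+c_0Y$. ∎

If $z_i=e_{u_i}$, the frequencies in $H$ are the successive positions of a walk with steps $u_i$. Each position can be given any nonnegative weight. Write $\operatorname{ht}(w)$ for the last coordinate of $w$, which we call its height.

**Lemma 6.** *Let $w_0,\dots,w_n\in\mathbb Q^d$ have strictly increasing heights. There are $u_1,\dots,u_{d-1}$ of height zero and $u_d$ of positive height such that every $w_l-w_{l-1}$ is a nonnegative integer combination of $u_1,\dots,u_d$.*

*Proof.* Let $b_1,\dots,b_d$ be the standard basis, and let $q$ be a common denominator of all coordinates. For a positive integer $M$, put
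$$u_i=b_i/q\quad(i<d),\qquad u_d=b_d/(qM)-\sum_{i<d}u_i.$$
For $x=w_l-w_{l-1}$ we have $x=\sum_i n_iu_i$, where $n_d=qM\operatorname{ht}(x)\ge M$ and $n_i=q\,b_i^\top x+n_d$ for $i<d$. These are integers, and all are nonnegative once $M$ is large. ∎

We also use the following discretization. Let $\Phi$ be a bounded continuous map from an open set $\Omega\subset\mathbb R^d$ to the bounded functions with the supremum norm. Then $\int_\Omega\Phi\,d\mu$ is a uniform limit of finite nonnegative combinations of values $\Phi(w_l)$. To see this, restrict to a compact set of nearly full mass and partition it finely. By continuity, the nodes may be chosen in any dense set, with distinct heights.

**Complex kernels.** Consider
$$P=g_s\sum_{l=0}^nc_le_{w_l},\qquad s\ge0,\quad c_l\ge0,\tag{2}$$
with rational $w_l$ of strictly increasing heights. Lemma 6 gives a walk from $0$, of some length $T$, through all the points $w_l-w_0$. Put
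$$u_0=2^{-T}w_0,\qquad y=e_{u_0}\,g_{s2^{-T}},\qquad z_i=e_{u_i}.$$
Take the primitives $e_{u_0},e_{u_0+u_1},\dots,e_{u_0+u_d}$. If $s=0$, these are already $y,yz_1,\dots,yz_d$. Otherwise, one module multiplies each of them by the extra primitive $g_{s2^{-T}}$. The second part of Lemma 5 now computes $P$ exactly, at width $2d+4$ and without biases.

Finitely supported measures are weakly dense, so the kernels (2) with $s=0$ are dense in $\mathcal K_{\mathbb C}$. If $k$ is decaying, then $kg_s\to k$ uniformly as $s\to0$. For fixed $s>0$, discretization with $\Phi(w)=g_se_w$ approximates $kg_s$ uniformly by kernels (2).

**Real kernels.** Consider
$$P=\sum_{l=1}^nc_l\,e_{w_l}\,g_{s\operatorname{ht}(w_l)},\qquad s\ge0,\quad c_l\ge0,\tag{3}$$
with rational $w_l$ of positive, strictly increasing heights. Apply Lemma 6 with $w_0=0$. In one module, form $z_i=e_{u_i}$ for $i<d$ and $z_d=e_{u_d}g_{s\operatorname{ht}(u_d)}$. The product along the walk up to $w_l$ is $e_{w_l}g_{s\operatorname{ht}(w_l)}$. The first part of Lemma 5 therefore computes $P$ at width $2d+2$.

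Since $\Re e_w=\Re e_{-w}$, the real parts of the kernels (3) with $s=0$ are dense in $\mathcal K_{\mathbb R}$.

Now let $k=\hat\mu$ be real and decaying. We use the classical fact that $\widehat{f\mu}$ vanishes at infinity for every $f\in L^1(\mu)$, uniformly over $f$ in a compact subset of $L^1(\mu)$. Indeed, it vanishes at infinity when $f$ is a trigonometric polynomial, these polynomials are dense in $L^1(\mu)$, and $\|\widehat{f\mu}\|_\infty\le\|f\|_{L^1(\mu)}$.

Take for $f$ the indicator of $\{\operatorname{ht}=0\}$. Then $\widehat{f\mu}$ vanishes at infinity and does not depend on the last coordinate, so this hyperplane is $\mu$-null. Define
$$F_s=\int_{\operatorname{ht}(w)>0}e_w\,g_{s\operatorname{ht}(w)}\,\mu(dw).$$
As $\mu$ is symmetric, $k=2\Re F_0$.

The functions $f_t=\mathbf 1_{\{\operatorname{ht}>0\}}\exp(-t\operatorname{ht})$, for $t\in[0,\infty]$ with $f_\infty=0$, form a compact subset of $L^1(\mu)$ by dominated convergence. Since $F_s(\tau)=\widehat{f_t\mu}(\tau)$ with $t=s\|\tau\|^2$, the functions $F_s$ vanish at infinity uniformly in $s$. They also converge to $F_0$ uniformly on compact sets as $s\to0$, hence uniformly on $\mathbb R^d$. For fixed $s>0$, discretization on the open half-space approximates $2F_s$ uniformly by kernels (3). This proves Theorem 1. ∎

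## B. Limits of Narrow Networks

Call a finite set $S\subset\mathbb R^d$ *sparse* if it contains no nonconstant three-term arithmetic progression, and each nonzero vector has at most two representations $x-y$ with $x,y\in S$. This section proves the main estimate.

**Theorem 7.** *Let $\hat\mu_j$ be outputs of extended networks of order $D$ with at most $B$ standard primitives. Suppose $\mu_j\to\mu$ weakly, where $\mu$ is carried by a sparse set $S$ and each of its atoms has mass at most $p$. Let $C$ be as in (1).*

- *If the networks satisfy the condition in the first part of Theorem 2, then $\mu\{w:\xi^\top w<0\}\le Cp$ for some unit vector $\xi$.*
- *If they satisfy the condition in the second part, then $\mu\{w:\xi^\top w\ne0\}\le Cp$ for some unit vector $\xi$.*

We may assume that $\mu$ has at least two atoms, since otherwise $\|\mu\|\le p$. Let $\Delta$ be the smallest distance between distinct points of $S$, and put $\phi(w)=\min\{1,\operatorname{dist}(w,S)\}$. We use four terms.

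- A sequence of laws $\nu_j$ is *confined* if $\int\phi\,d\nu_j\to0$. It is then tight, and its weak limit points are carried by $S$. Laws dominated by a fixed multiple of $\mu_j$ are confined.
- A sequence of laws is *degenerate* if $|\hat\nu_j|\to1$ uniformly on compact sets. The convolution of two degenerate sequences is degenerate.
- A law is *concentrated* if some closed ball of radius $\Delta/3$ has mass at least $1/2$.
- A law $\nu$ is *$c$-simple* if $\nu\ge c\,\zeta*\kappa$, where $\zeta$ is a law carried by a closed ball of radius $\Delta/3$ and $\kappa$ is an infinitely divisible law.

Concentrated laws and the laws of standard kernels are $\frac12$-simple.

We need shift compactness (Parthasarathy, 1967, Chapter III, Theorem 2.2): if the sequence of laws $\alpha_j*\beta_j$ is tight, then $\alpha_j*\delta_{-x_j}$ is tight for suitable $x_j$. In that case $\beta_j*\delta_{x_j}$ is tight too, because differences of tight random vectors are tight.

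The first lemma assigns to each law a centre that works for all its powers.

**Lemma 8.** *There is a map $v$ from laws to $\mathbb R^d$, vanishing on symmetric laws, with the following property. If $a_j\ge0$ are integers and $\nu_j^{*a_j}$ is degenerate, then $\nu_j^{*a_j}*\delta_{-a_jv(\nu_j)}\to\delta_0$.*

*Proof.* We work coordinatewise, so let $d=1$. Let $X\sim\nu$, and let $b$ be the midpoint of its interval of medians. Put
$$Y=(X-b)\mathbf 1_{\{|X-b|\le1\}},\qquad v(\nu)=b+\mathbb EY,\qquad q=\mathbb E\min\{(X-b)^2,1\}.$$
Symmetric laws have $v(\nu)=0$.

Let $X'$ be an independent copy of $X$. Given $X$, we have $|X-X'|\ge|X-b|$ with probability at least $1/2$. Since $1-\frac{\sin x}{x}\ge\frac17\min\{x^2,1\}$,
$$\int_0^1\big(1-|\hat\nu(t)|^2\big)\,dt=\mathbb E\Big[1-\frac{\sin(X-X')}{X-X'}\Big]\ge\frac q{14}.$$
The inequality $a(1-y)\le-\log y^a$ then gives
$$a_jq_j\le14\sup_{0\le t\le1}\big(-\log|\hat\nu_j(t)|^{2a_j}\big)\to0.$$
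For independent copies $X_1,\dots,X_a$, the probability that some $|X_l-b|$ exceeds $1$ is at most $aq$. The sum of the truncated variables has variance at most $aq$. By Chebyshev's inequality,
$$\mathbb P\Big(\Big|\sum_{l=1}^aX_l-av(\nu)\Big|>\epsilon\Big)\le aq\,(1+\epsilon^{-2}),$$
which proves the claim. ∎

Taking $a_j=1$ shows that a degenerate sequence is eventually concentrated.

**Lemma 9.** *If $\alpha_j$ and $\beta_j$ are laws and $\alpha_j*\alpha_j*\beta_j$ is confined, then $\alpha_j$ is degenerate.*

*Proof.* Choose $x_j$ so that $\alpha_j*\delta_{-x_j}$ is tight. Then $\beta_j*\delta_{2x_j}$ is tight. Every subsequence has a further subsequence along which these converge, say to $\alpha$ and $\beta$, and $\alpha*\alpha*\beta$ is carried by $S$. For $x,y\in\operatorname{supp}\alpha$ and $z\in\operatorname{supp}\beta$, the progression $2x+z$, $x+y+z$, $2y+z$ lies in $S$. Hence $x=y$ and $\alpha$ is a point mass. Translations do not change $|\hat\alpha_j|$, so the claim follows. ∎

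Next we show that a simple factor of a large part of the output must be degenerate.

**Lemma 10.** *Let $\nu_j$ be $c$-simple laws, and let $\rho_j$ be nonnegative measures with $\rho_j*\nu_j\le\mu_j$. If $\|\rho_j\|\to\theta>2p/c$, then $\nu_j$ is degenerate.*

*Proof.* Write $\nu_j\ge c\,\zeta_j*\kappa_j$. The laws $\rho_j*\zeta_j*\kappa_j/\|\rho_j\|$ are confined, and $\kappa_j$ is a convolution square. By Lemma 9, $\kappa_j$ is degenerate. By Lemma 8, there are closed balls $U_j$ of radius $2\Delta/5$ with $\liminf\nu_j(U_j)\ge c$.

Take any subsequence. After translating $\nu_j$ and $\rho_j$ in opposite directions, moving $U_j$ along with $\nu_j$, and passing to a further subsequence, we have
$$\nu_j\to\nu,\qquad\rho_j\to\rho,\qquad\|\rho\|=\theta,\qquad\rho*\nu\le\mu.$$
It suffices to show that $\nu$ is a point mass.

Since $\operatorname{supp}\rho+\operatorname{supp}\nu\subset S$, the support of $\nu$ is finite and $\Delta$-separated. Surround its points by open balls of radius $\Delta/10$. Their $\nu_j$-masses tend to the masses of the atoms of $\nu$, and the mass outside them tends to zero. Each $U_j$ meets at most one of these balls. So $\nu$ has an atom of mass at least $c$.

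Suppose $x\ne y$ lie in $\operatorname{supp}\nu$. Each $z\in\operatorname{supp}\rho$ gives a different representation $x-y=(x+z)-(y+z)$ in $S$. Thus $\rho$ has at most two support points, and one has mass at least $\theta/2$. Then $\mu$ has an atom of mass at least $c\theta/2>p$, a contradiction. ∎

For laws $\nu_{j,1},\dots,\nu_{j,m}$ and a vector $a$ of nonnegative integers, write $\nu_j^{*a}=\nu_{j,1}^{*a_1}*\dots*\nu_{j,m}^{*a_m}$. The last lemma locates the atoms that degenerate units can produce.

**Lemma 11.** *Let $\nu_{j,1},\dots,\nu_{j,m}$ be degenerate sequences. Suppose $\pi_j=\sum_ac_{j,a}\nu_j^{*a}\le\mu_j$, with $c_{j,a}\ge0$, and $\pi_j\to\pi$. Then every atom $x$ of $\pi$ is a limit of points*
$$y_j=\sum_{i=1}^m a_{j,i}\,v(\nu_{j,i}),\qquad\text{where }c_{j,a_j}>0.$$

*Proof.* Let $U$ be the open ball of radius $\Delta/3$ around $x$. Choose $\gamma,K>0$ such that $\pi_j(U)\ge\gamma$ and $\|\pi_j\|\le K$ for large $j$. The terms with $\nu_j^{*a}(U)<\gamma/(2K)$ contribute at most $\gamma/2$ to $\pi_j(U)$. The other terms therefore have total coefficient at least $\gamma/2$. By averaging, one of them, $\lambda_j=\nu_j^{*a_j}$, has a positive coefficient and satisfies
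$$\lambda_j(U)\ge\frac\gamma{2K},\qquad\int\phi\,d\lambda_j\le\frac2\gamma\int\phi\,d\mu_j\to0.\tag{4}$$

For each $i$, Lemma 9 shows that $\nu_{j,i}^{*\lfloor a_{j,i}/2\rfloor}$ is degenerate. Since $\nu_{j,i}$ is degenerate, so is $\nu_{j,i}^{*a_{j,i}}$. Lemma 8 gives $\lambda_j*\delta_{-y_j}\to\delta_0$. By (4), both $\operatorname{dist}(y_j,U)$ and $\operatorname{dist}(y_j,S)$ tend to zero. Hence $y_j\to x$. ∎

*Proof of Theorem 7.* We pass to subsequences freely. In particular, we may assume that all the networks satisfy the restriction on primitives, or that all satisfy the restriction on Product layers.

**Expansion at a layer.** Select one layer in each network, with a fixed number $m$ of units, and let $\nu_{j,1},\dots,\nu_{j,m}$ be their laws. The output is an entire function of these units with nonnegative Taylor coefficients. Hence
$$\mu_j=\sum_ac_{j,a}\nu_j^{*a},\qquad c_{j,a}\ge0.$$
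The terms with $a_i\ge1$ sum to $\rho_{j,i}*\nu_{j,i}$ for some nonnegative measure $\rho_{j,i}$. We may assume that $\|\rho_{j,i}\|\to\theta_i$ for each $i$.

For a threshold $\theta^*$, put $I=\{i:\theta_i>\theta^*\}$. Let $\pi_j$ be the sum of the terms that involve only indices in $I$. Since $\pi_j\le\mu_j$, we may assume that $\pi_j\to\pi\le\mu$. Then
$$\|\mu-\pi\|\le\sum_{i\notin I}\theta_i\le m\theta^*.\tag{5}$$

**Few non-real primitives.** Select the input layer and set $\theta^*=4p$. By Lemma 10, every sequence $\nu_{j,i}$ with $i\in I$ is degenerate. By (5), $\|\mu-\pi\|\le4Bp\le Cp$. Real primitives have symmetric laws, so their centres vanish.

**Narrow Product layers.** Select the first Product layer in which some unit, after its activation, has a law that is not concentrated. If there is no such layer, select the output unit. We may assume that the same alternative holds for every $j$.

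The selected sequences cannot all be degenerate. In the first alternative, they would otherwise all be eventually concentrated. In the second, the law of the output tends to $\mu/\|\mu\|$, which is not a point mass.

The inputs of the selected module, or of the output unit, are standard or have concentrated laws. Their laws are therefore $\frac12$-simple. Before activation, the law of a Linear unit reading these inputs is a mixture of at most $B+d+2$ such laws, counting $\delta_0$ for the bias. It is thus $c$-simple with $c=1/(2(B+d+2))$.

A polynomial activation turns a law $\lambda$ into a mixture of $\lambda^{*0},\dots,\lambda^{*D}$, and one of these has weight at least $1/(D+1)$. The exponential activation gives a compound Poisson law, which is infinitely divisible. A product convolves at most $D$ laws. Units that vanish have law $\delta_0$. Following an activation, a product and a second activation, we find that each selected law satisfies
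$$\nu_{j,i}\ge c_D\,\lambda_{j,1}*\dots*\lambda_{j,D^3},\qquad c_D=(D+1)^{-D^2-1},$$
where every $\lambda_{j,l}$ is $c$-simple. These factors depend on $i$, and unused ones are $\delta_0$.

Set $\theta^*=2p/(c\,c_D)$ and let $i\in I$. Apply Lemma 10 to each $\lambda_{j,l}$, with $c_D\rho_{j,i}$ convolved with the other factors in the role of $\rho_j$. The mass of that measure tends to $c_D\theta_i>2p/c$, so $\lambda_{j,l}$ is degenerate. The convolution of all the factors is then eventually concentrated, so $\nu_{j,i}$ is eventually $(c_D/2)$-simple. As $\theta_i>4p/c_D$, a second application of Lemma 10 shows that $\nu_{j,i}$ is degenerate.

It follows that $|I|\le m-1$. Also, (5) gives $\|\mu-\pi\|\le(d+1)\theta^*=Cp$.

**Conclusion.** In both cases, Lemma 11 applies to $\pi_j$, and $\|\mu-\pi\|\le Cp$.

Under the first hypothesis of the theorem, at most $d$ of the vectors $v(\nu_{j,i})$, $i\in I$, are nonzero. Any $d$ vectors lie in a half-space $\{\xi_j^\top w\ge0\}$ with $\|\xi_j\|=1$: take $\xi_j$ orthogonal to $d-1$ of them and choose its sign. We may assume that $\xi_j\to\xi$. By Lemma 11, every atom of $\pi$ lies in $\{\xi^\top w\ge0\}$. Since $\pi\le\mu$ is purely atomic, $\mu\{\xi^\top w<0\}\le Cp$.

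Under the second hypothesis, at most $d-1$ of the vectors are nonzero, and we take $\xi_j$ orthogonal to all of them. Then $\pi$ is carried by $\{\xi^\top w=0\}$. ∎

## C. Proof for the Lower Bounds and Example 1

For generic points, the set $S=\{\pm x_1,\dots,\pm x_n\}$ has $2n$ elements and is sparse. Indeed, any relation with at most four terms must hold formally in the $x_l$. Thus, for elements of $S$, the equation $x+z=2y$ forces $x=y=z$. Similarly, $x-y=x'-y'\ne0$ forces $(x',y')=(x,y)$ or $(x',y')=(-y,-x)$.

For $p>0$, put $\eta=p\sum_l\delta_{x_l}$. Let $\check\mu$ denote the reflection of a measure $\mu$ through the origin. Suppose that $\Re\hat\mu_j\to\Re\hat\eta$ for networks as in the second part of Theorem 2. Then $\mu_j+\check\mu_j\to\eta+\check\eta$, so $\mu_j$ is tight. A subsequential limit $\mu$ satisfies $\mu+\check\mu=\eta+\check\eta$. It is carried by $S$, its atoms have mass at most $p$, and it agrees with $\eta$ on symmetric sets. By Theorem 7,
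$$\eta\{\xi^\top w\ne0\}\le Cp\quad\text{for some unit vector }\xi.\tag{6}$$

*Proof of Example 1.* The spectral measure of $k_n$ has atoms of mass $1/2$. It gives mass at least $(n-d+1)/2$ to every half-space $\{\xi^\top w<0\}$. For the first set in Theorem 2, Theorem 7 therefore gives $n-d+1\le C$. For the second set, (6) with $p=1$ gives the same inequality. ∎

*Proof of Theorem 2.* Finite measures with everywhere positive densities are weakly dense, and symmetric ones are dense among symmetric measures. To see this, convolve with a narrow centred Gaussian and add a small multiple of a centred Gaussian. Fix such a measure $\psi$, symmetric in the real case. It suffices to approximate $\hat\psi$ by kernels outside the closure in question.

Draw $x_1,x_2,\dots$ independently from $\psi/\|\psi\|$. Almost surely, every initial segment is generic and
$$\eta_n=\frac{\|\psi\|}n\sum_{l=1}^n\delta_{x_l}\to\psi.$$
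Fix such a sequence. Suppose that $\hat\eta_n$, or $\Re\hat\eta_n$ in the real case, lies in the closure for infinitely many $n$. By Theorem 7 or (6), for those $n$ there are unit vectors $\xi_n$ with
$$\eta_n\{\xi_n^\top w<0\}\le C\|\psi\|/n.$$
Along a subsequence, $\xi_n\to\xi$. The open ball $U$ of radius $1/2$ around $-\xi$ eventually lies in these half-spaces, so $\eta_n(U)\to0$ along it. This contradicts $\liminf\eta_n(U)\ge\psi(U)>0$. ∎

**Real parts without biases.** Suppose that the real parts of bias-free basic networks of width at most $2d+2$ converge to $k_n$. Choose the generic points so that, in addition, no affine hyperplane contains $d+1$ of them. Take a limit $\mu$ as above, with $p=1$, and follow the narrow case in the proof of Theorem 7. It gives $|I|\le d$ and $\|\mu-\pi\|\le C$.

The output is now homogeneous in the units of the selected layer. So for each $j$, all terms have the same degree $\sum_ia_i$, and the points $y_j$ of Lemma 11 lie in a common affine hyperplane. Any $d+1$ atoms of $\pi$ are therefore affinely dependent, and $\pi$ is carried by an affine hyperplane $H$. At most $2d$ of the $x_l$ lie in $H\cup(-H)$, so $n=\|\mu\|\le2d+C$. This fails for large $n$. Together with Theorem 1, this shows that the minimal width without biases is $2d+4$.

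## D. Proof for Uniform Approximation

This section proves Theorem 3. Let $\mathcal M$ denote the limit of averages over growing cubes. We use the classical identities
$$\mu\{w\}=\mathcal M(\hat\mu\,e_{-w}),\qquad\mathcal M(|\hat\mu|^2)=\sum_w\mu\{w\}^2,$$
the second being Wiener's lemma. The first gives
$$|\mu\{w\}-\mu'\{w\}|\le\|\hat\mu-\hat\mu'\|_\infty.\tag{7}$$
We also use two standard properties of an almost periodic function $f$, that is, a uniform limit of trigonometric polynomials. First, $\|f\|_\infty=\limsup_{\|\tau\|\to\infty}|f(\tau)|$. Second, $\mathcal M(|f|^2)=0$ implies $f=0$.

**The counterexample.** Expand an output in its primitives. A monomial containing a nonconstant Gaussian has no spectral atoms, even if the Gaussian depends on only some coordinates. All atoms therefore lie in the group generated by the frequencies of the Fourier primitives. A group with $2d$ generators misses one of any $2d+1$ rationally independent points. By (7), the error claimed in Section 3.3 is at least $1$.

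**Necessity of $\mathcal K_V$.** Let outputs $k_j$, with at most $B$ primitives, converge uniformly to $k$. Write $k_j=f_j+h_j$, where $f_j$ is the output with the RBF primitives set to zero. Then $f_j$ is an almost periodic kernel and $h_j$ is a decaying kernel. The first property above gives $\|f_j-f_l\|_\infty\le\|k_j-k_l\|_\infty$. Thus $f_j\to f$ and $h_j\to k_0$ uniformly, where $f$ is an almost periodic kernel and $k_0$ is a decaying kernel.

The non-atomic part of the spectral measure of $f$ has an almost periodic transform of mean square zero. It therefore vanishes. By (7), any finite set of atoms of $f$ consists of atoms of $f_j$ for large $j$, so it has rational rank at most $B$. Let $V$ be the rational span of all these atoms and the standard basis. Then $k\in\mathcal K_V$.

**Construction.** Let $k\in\mathcal K_V$. Since $V$ is dense, truncation and the discretization of Appendix A reduce the problem to
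$$k=\sum_{w\in F}a_we_w+g_s\sum_{w\in F'}a'_we_w,$$
with finite $F,F'\subset V$, nonnegative coefficients and $s>0$.

Choose a basis $u_1,\dots,u_r$ of $V$ in which these frequencies have integer coordinates, and put $u_0=-\sum_{i=1}^r u_i$. Walks with steps $u_0,\dots,u_r$ connect any two points of the group generated by the basis. Form a walk in three parts:

1. Start at $0$, visit $F$, and return to $0$.
2. Repeat the loop $u_0,u_1,\dots,u_r$ exactly $N$ times.
3. Visit $F'$.

To avoid spending a unit on the RBF kernel, we store it as a small perturbation of a Fourier kernel. For $N\ge\lambda>0$, the first module forms
$$z_0=e_{u_0}h,\qquad z_i=e_{u_i}\ \ (i\ge1),\qquad\text{where }h=1-\frac\lambda N+\frac\lambda N\,g_{s/\lambda}.$$
By Lemma 5, width $2r+4$ suffices to compute
$$\sum_{w\in F}a_we_wh^{t_w}+h^N\sum_{w\in F'}a'_we_wh^{t'_w},$$
where the exponents $t_w,t'_w$ depend on neither $N$ nor $\lambda$.

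As $N\to\infty$, we have $h\to1$ and $h^N\to G_\lambda:=\exp(-\lambda(1-g_{s/\lambda}))$, uniformly on $\mathbb R^d$. As $\lambda\to\infty$, we have $G_\lambda\to g_s$ uniformly on compact sets. Each $G_\lambda$ is nonnegative and decreasing in $\|\tau\|$, and $g_s$ vanishes at infinity, so this convergence is also uniform on $\mathbb R^d$. This proves the second part of the theorem and completes the first.

**Lower bound.** Choose generic $x_1,\dots,x_n\in\mathbb Q^r$, with $n$ violating (1) in dimension $r$. Choose a $\mathbb Q$-linear map $\Psi:\mathbb R^d\to\mathbb Q^r$ that is bijective on $V$. Let $w_l\in V$ satisfy $\Psi w_l=x_l$, and put $k(\tau)=\sum_l\cos(w_l^\top\tau)$.

Suppose that networks as in the third part converge uniformly to $k$. Since $k$ is almost periodic, they still do so after the RBF primitives are set to zero. Their spectral measures are then purely atomic. The total masses converge, and so do the masses at each $\pm w_l$, by (7). Hence these measures converge in total variation.

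Replace each primitive $e_u$ by the kernel $e_{\Psi u}$ on $\mathbb R^r$. Because $\Psi$ is additive, this pushes the spectral measure of the output forward under $\Psi$. Pushforward does not increase total variation distance. The new outputs therefore converge to $\sum_l\cos(x_l^\top\tau)$ on $\mathbb R^r$, contradicting Example 1. ∎

## E. Proof for the Depth Bound

This section proves Theorem 4. We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For independent uniform signs $\varepsilon_l$, a bounded set $E\subset\mathbb R^n$, and a $1$-Lipschitz function $f$ with $f(0)=0$, it states that
$$\mathbb E\sup_{t\in E}\Big|\sum_l\varepsilon_lf(t_l)\Big|\le2\,\mathbb E\sup_{t\in E}\Big|\sum_l\varepsilon_lt_l\Big|.$$

Draw $w_1,\dots,w_n$ independently from $\mu$. Symmetrization, followed by contraction with $f=\cos-1$ and with $f=\sin$, gives
$$\mathbb E\sup_{\|\tau\|\le R}\Big|\frac1n\sum_le_{w_l}(\tau)-k(\tau)\Big|\le\frac{8R}n\,\mathbb E\Big\|\sum_l\varepsilon_lw_l\Big\|\le\frac{8R\sigma}{\sqrt n}.$$
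Take $n=\lceil(48R\sigma/\epsilon)^2\rceil$. By Markov's inequality, some sample has error at most $\epsilon/2$ and also satisfies $\sum_l\|w_l\|\le3n\sigma$.

Round each coordinate towards zero, to a multiple of $h=\epsilon/(2R\sqrt d)$. This adds at most $\epsilon/2$ to the error and increases no norm.

Use the $d+1$ steps $hb_1,\dots,hb_d$ and $-h\sum_ib_i$. A displacement $ha$ with $a\in\mathbb Z^d$ is obtained by taking the last step $\|a\|_\infty$ times and the $i$th step $a_i+\|a\|_\infty$ times. This uses at most $(2d+1)\|a\|_\infty$ steps. A walk from $0$ through all the rounded points therefore needs at most
$$\frac{2d+1}{h}\cdot2\sum_l\|w_l\|\le\frac{6(2d+1)n\sigma}h=O\big(d^{3/2}(R\sigma/\epsilon)^3\big)$$
steps. Lemma 5 evaluates it with one module per step, at width $2d+4$. ∎
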